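# Complexity Lower Bounds for Region of Attraction Characterization and Stabilization of Tap-Changer Voltage Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract—** Cui, Zamzam, Cavraro and Bernstein gave a tractable inner approximation of the region of attraction (ROA) of networked load tap-changers (LTCs). We bound how far it can be improved in their model, which has a lossless reactive network and continuous taps without limits. For data given in binary, deciding whether a tap position lies in the ROA is PSPACE-hard. This holds even if all LTCs have the same time constant and set-point and a stable equilibrium is known to exist. If time constants and initial taps may differ by exponential factors, hardness extends to every inner approximation that is accurate within a factor $2^{n^c}$ in the tap ratios, where $n$ is the number of LTCs and $c$ is any constant. Both reductions use susceptances of exponential range and precision. We also show that the nonconvex minimum-support program of Cui et al. is NP-hard to approximate within a factor $\Omega(\log n)$, even with polynomially bounded data.

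**Index Terms—** Voltage stability, load tap changer, region of attraction, monotone systems, computational complexity.

## I. Introduction

A power system can collapse after a contingency even though it still has a stable operating point. Each load tap-changer (LTC) tries to restore its own secondary voltage and depresses the other voltages in doing so. Recovery depends on whether the taps lie in the region of attraction (ROA) of that operating point.

Liu and Vu [1] described subsets of the ROA for continuous LTC dynamics, and Vournas and Sakellaridis [2] treated discrete taps. Cui et al. [3] removed an equilibrium-uniqueness check from the condition of [1]. They obtained a second-order cone test for stability and a convex surrogate for the least corrective load reduction. Related monotonicity arguments for constant-power loads appear in [4]. The test in [3] is only sufficient, but the dynamics are cooperative and have a single stable equilibrium. One could therefore hope for an efficient exact test, or at least for one with bounded conservatism.

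Existing lower bounds do not exclude this. Inclusion of a ball in an ROA is NP-hard for cubic vector fields [5], and asymptotic stability is coNP-hard for quadratic ones [6]. Basins of analytic systems can be noncomputable [7]. Lipschitz initial value problems [8] and robust reachability [9] are PSPACE-complete. All these reductions design the vector field freely. Among restricted models, continuous Hopfield networks simulate space-bounded computation using inhibition and bistable units [10]. Finite-horizon value iteration, which is monotone and convex, is EXPTIME-complete through exact maxima in discrete time [11]. An LTC network offers none of these devices. The NP-hardness of AC power flow feasibility [12] concerns the existence of an equilibrium, which is guaranteed in our instances.

We prove three lower bounds, which to our knowledge are the first for this ROA.

1. ROA membership is PSPACE-hard for identical LTCs, with network data given in binary.
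2. With unrestricted time constants and initial taps, it remains PSPACE-hard when an exponentially large multiplicative error in every tap ratio is tolerated.
3. The minimum-support program of [3] is NP-hard to approximate within a factor $\Omega(\log n)$.

The first two results rest on an evaluation of quantified Boolean formulas by square roots, first-order lags and nonnegative weights alone. Concavity rules out threshold elements. It also provides the protection we need: by Jensen's inequality, switching transients push signals upward and so cannot cause a spurious collapse.

Several ingredients are borrowed. Sweeping through assignments in a feed-forward system follows Kawamura [8]. Scale separation makes symmetric couplings act in one direction, as in [10]. Two-rail logic is classical [13], and so is approximation by deconvolution and quadrature [14]. Our quadratic limit is the canonical model of weakly coupled saddle-nodes [15].

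Section II fixes the model. Section III treats the ROA, and Section IV treats monitoring and control. The lemmas are proved in the appendices.

## II. Notation and System Modeling

### A. Notation

Vector inequalities are componentwise, scalars are added to vectors componentwise, and $[\mathbf x]$ is the diagonal matrix of $\mathbf x$. A *form* is an affine function with nonnegative coefficients and an arbitrary constant term. An *$\eta$-solution* of a differential system is a locally absolutely continuous function that satisfies each equation almost everywhere up to an error $\eta$.

Throughout, $\Phi$ is a closed prenex quantified Boolean formula of length $\ell$. By padding, $\ell$ exceeds any required absolute constant. A positive number is *moderate* if its logarithm is polynomially bounded, in absolute value, in the input length of the reduction. Intermediate coefficients may be irrational, but they are computable to $k$ bits in time polynomial in $k$ and that length. The final networks are rational.

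### B. System Modeling

We use the model of [3]. Lossless lines with positive susceptances join $n$ load buses and some generators of fixed positive voltage. The load buses induce a connected subgraph. Load $i$ is an inductive susceptance $b_{s,i}>0$ behind a tap ratio $r_i>0$. The load voltages solve

$$\big(\tilde{\mathbf B}_{LL}+[\mathbf b_s][\mathbf r]^{-2}\big)\mathbf V=\mathbf h. \tag{1}$$

Here $\tilde{\mathbf B}_{LL}$ is the load block of the susceptance Laplacian, and $h_i=\sum_g b_{ig}V_g$, summed over the generators. With $V_{s,i}=V_i/r_i$, the dynamics are

$$\dot r_i=\big(V_{s,i}(\mathbf r)-V_{0,i}\big)/T_i. \tag{2}$$

All our networks have $V_{0,i}=1$.

**Definition 1.** A network is *strictly feasible* if $\mathbf V_s(\mathbf r)>\mathbf V_0$ for some $\mathbf r$. Its *ROA* $\mathcal R$ consists of all tap positions whose trajectories converge to the largest equilibrium $\boldsymbol\alpha$. A trajectory *collapses* if a tap ratio reaches zero in finite time.

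### C. Problem Statement

We consider the two tasks of [3].

- Given a strictly feasible network, decide membership in $\mathcal R$, exactly or approximately.
- Given also a tap position, find the least load reduction that secures its recovery.

## III. Hardness of ROA Characterization

### A. Main Results

We use the known inner approximation in the following form.

**Theorem 1** ([1, Props. 2–3], [3, Lem. 1 and Thm. 2]). If $\mathbf V_s(\underline{\mathbf r})>\mathbf V_0$, then a largest equilibrium $\boldsymbol\alpha$ exists, it is asymptotically stable, and every $\mathbf r\ge\underline{\mathbf r}$ belongs to $\mathcal R$.

The next two theorems limit its improvement.

**Theorem 2.** From $\Phi$ one can compute in polynomial time a strictly feasible network, with one generator and $T_i=V_{0,i}=1$ for all $i$, and a tap position $\mathbf r_0\in[0.99,1.01]^n$ such that:

- if $\Phi$ is true, then $\mathbf r_0\in\mathcal R$;
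- if $\Phi$ is false, then the trajectory from $\mathbf r_0$ collapses, for all load susceptances in a neighborhood of $\mathbf b_s$.

Hence membership in $\mathcal R$ is PSPACE-hard for data given in binary.

**Theorem 3.** From $\Phi$ and an integer $C\ge1$ written in binary, one can compute in polynomial time a strictly feasible network and a tap position $\mathbf r_0$ such that:

- if $\Phi$ is true, then $\mathbf r_0\in\mathcal R$;
- if $\Phi$ is false, then the trajectory from $C\mathbf r_0$ collapses.

The number of buses does not depend on $C$. The network has two generators and exponentially separated time constants, and some entries of $\mathbf r_0$ are exponentially small.

We first build an ideal circuit, then turn it into Riccati equations, and then realize those equations by LTCs.

### B. Circuits of Roots and Lags

A *circuit* has inputs $v_1,\dots,v_5$ and nodes $y_1,\dots,y_N$. Node $i$ receives a form $u_i$ in the inputs and the earlier nodes. It is either a *root*, $y_i=\sqrt{u_i}$, or a *lag*, $\dot y_i=\lambda_i(u_i-y_i)$.

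Put $\mathcal J=[0,3]$ and
$$\mathbf a(\varphi)=(\cos\varphi,\ \sin\varphi,\ -\cos\varphi,\ -\sin\varphi).$$
The *reference input* $\mathbf v^*(t)$, $t\in\mathbb R$, has first four components $\mathbf a(\pi\min\{1,e^{-t}\})$. Its fifth component is $0$ on $\mathcal J$ and $1$ elsewhere. Hats denote the response to $\mathbf v^*$ that is at rest for $t<0$.

**Lemma 1.** From $\Phi$ one can construct in polynomial time a circuit whose last node is a root and which has these properties.

(a) Every root $i<N$ has $\hat u_i\ge1/2$ at all times, and every lag has $\lambda_i\ge2^\ell$. The signals $\hat y_1,\dots,\hat y_{N-1},\hat u_N$ have moderate bounds and Lipschitz constants, and they converge as $t\to\infty$.

(b) $\hat u_N(\infty)\ge1/2$. If $\Phi$ is true, then $\hat u_N\ge1/2$ at all times.

(c) If $\Phi$ is false, then $\hat u_N\le-1/2$ on $[1,2]$.

*Proof:* See Appendix C. ∎

Now replace the roots and the lags, respectively, by

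$$\dot y_i=\Lambda(u_i-y_i^2),\qquad \dot y_i=\lambda_i(u_i-y_i-y_i^2/\Lambda). \tag{3}$$

**Lemma 2.** One can compute moderate $\Lambda,K\ge1$ and $\eta<1$ such that the following hold for some $\mathbf y^\circ\in[-K,K]^N$.

(a) At $\mathbf y^\circ$, every right-hand side of (3) exceeds $\eta$ whenever $\mathbf v\ge\mathbf v^*(\infty)-\eta$.

(b) Let $\Phi$ be true and $\mathbf v\ge\mathbf v^*-\eta$ for $t\ge t_0$. An $\eta$-solution with $\mathbf y(t_0)\ge K$ stays at or above $-K$. If it is defined for all $t\ge t_0$, then $\liminf_{t\to\infty}\mathbf y(t)\ge\mathbf y^\circ$.

(c) If $\Phi$ is false and $\mathbf v\le\mathbf v^*+\eta$ on $[1,2]$, then there is no $\eta$-solution on $[1,2]$.

*Proof:* See Appendix D. ∎

### C. Realization by LTC Networks

A *cascade* begins with zero or more *timers*
$$\dot r_j=k_j(1/r_j-1),\qquad z_j=-r_j^{-2},$$
where the $k_j$ are positive integers. These are followed by *nodes*

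$$\dot z_i=c_i+\sum_{j<i}a_{ij}(z_j-z_i)-z_i^2,\qquad a_{ij}\ge0. \tag{4}$$

Any equations $\dot y_i=c_i'+\sum_{j<i}a'_{ij}y_j-\mu_iy_i-\gamma_iy_i^2$ with $a'_{ij}\ge0$ and $\gamma_i>0$ take the shape (4) under the increasing substitution

$$z_i=\gamma_iy_i+\tfrac12\Big(\mu_i-\sum_{j<i}a_{ij}\Big),\qquad a_{ij}=a'_{ij}\gamma_i/\gamma_j. \tag{5}$$

For timers, read $y_j=z_j$ and $\gamma_j=1$. All our $\gamma_i$ are moderate, so error tolerances may be prescribed in either set of variables.

**Lemma 3.** Let a cascade be given, with $D\ge1+\sum|c_i|+\sum a_{ij}+\sum k_j$. Let $Y\ge8D$, $C\ge1$ and $\eta'>0$ be moderate. One can compute in polynomial time a positive $\epsilon\le1/(100CY)$ and a network with one load bus per timer or node. With $r_i=1+\epsilon z_i$ at the nodes, it has these properties.

(a) At a timer with $r_j\in[1/Y,2]$, the vector field (2) agrees with the timer equation up to $\eta'$, whatever the other taps are. If all timers are in this range and all nodes have $|z_i|\le Y$, it also agrees with (4) up to $\eta'$.

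(b) The set where all nodes have $z_i\le Y$ is forward invariant. A trajectory whose node taps start at or below $2C$ enters this set within time $7/Y$, unless it collapses first.

(c) A trajectory in this set collapses once some node has $z_i\le-Y$.

All nodes have the same time constant. There is one generator, and a second if timers are present. The conclusions persist in a neighborhood of $\mathbf b_s$.

*Proof:* See Appendix E. ∎

It remains to generate the inputs. Let $P_1,\dots,P_4$ be the degree-$d$ Taylor polynomials of the components of $\mathbf a(\pi x)$, and let $P_5(x)=(10(1-x)/9)^d$. Then $P_5\ge0$ on $[0,1]$, $P_5\ge1$ on $[0,e^{-3}]$, and $P_5\le0.97^d$ on $[e^{-2},1]$. Thus some $d=O(\log(1/\eta))$ gives

$$\mathbf P(e^{-t})\ge\mathbf v^*(t)-\eta/4\ \ (t\ge0),\qquad \mathbf P(e^{-t})\le\mathbf v^*(t)+\eta/4\ \ (1\le t\le2). \tag{6}$$

Let $B_0\ge1$ be a moderate bound on the sum of the absolute coefficients of each $P_\nu$. We shall produce *sources* $s_k^\pm\approx\pm e^{-kt}$. Let $P_\nu[\mathbf s]$ be the form obtained by replacing each nonconstant monomial $cx^k$ by $|c|s_k^{\operatorname{sign}c}$.

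### D. Proof of Theorem 2

Put $\delta=\eta/(4B_0)$. For $1\le k\le d$, place before (3) the nodes
$$\dot s_k^\pm=-ks_k^\pm-\delta(s_k^\pm)^2/16,$$
and set $\mathbf v=\mathbf P[\mathbf s]$. Choose $Y\ge8D$ so large that (5) maps $[-K-1,K+1]$ into $(-Y,Y)$ at every node. Apply Lemma 3 with $C=1$ and error $\eta'=\delta/4$ in the original variables.

Choose a rational $\mathbf r_0$ that puts each $s_k^\pm$ within $\delta/4$ of $\pm1$ and each circuit node in $[K,K+1]$. Its entries are within $\epsilon Y\le0.01$ of $1$.

Let $\underline{\mathbf r}$ put the sources at $-\delta$ and the circuit at $\mathbf y^\circ$. By (6) and Lemma 2(a), every right-hand side there exceeds $\eta'$. Hence $\mathbf V_s(\underline{\mathbf r})>1$, and the network is strictly feasible.

By Lemma 3(a) and (b), the trajectory from $\mathbf r_0$ is an $\eta'$-solution until some $z_i$ reaches $-Y$. While $|s_k^\pm|\le2$, a source obeys $\dot s=-ks$ up to an error $\delta/2$. Therefore $|s_k^\pm\mp e^{-kt}|\le\delta$ throughout, and $\mathbf v$ is within $\eta/4$ of $\mathbf P(e^{-t})$. By (6), the input hypotheses of Lemma 2 hold.

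If $\Phi$ is true, Lemma 2(b) shows that no node reaches $-Y$ and that $\liminf\mathbf r(t)\ge\underline{\mathbf r}$. The inequality $\mathbf V_s>1$ also holds at a point strictly below $\underline{\mathbf r}$. The trajectory eventually dominates that point, so Theorem 1 gives $\mathbf r_0\in\mathcal R$.

If $\Phi$ is false, Lemma 2(c) forces some node to reach $-Y$ by time $2$, and Lemma 3(c) gives collapse. The same argument applies to nearby loads. Rescaling time makes the common time constant equal to $1$. ∎

### E. Proof of Theorem 3

We now need sources that forget their initial values. A Riccati node falling from a large value does so, as does a timer rising from a small one.

Start the system at $t=-L$ and write $x=e^{-t}$. Use nodes $\dot p_k=-k(p_k+p_k^2)$ for $k\in\{1,\dots,d,\kappa\}$ and timers $\dot r_k=k(1/r_k-1)$ for $1\le k\le d$. Set
$$s_k^+=e^{kL}p_k,\qquad s_k^-=\tfrac12e^{kL+1}(1-r_k^{-2}),\qquad v_\nu=P_\nu[\mathbf s]+Bs_\kappa^+.$$
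There are $N+2d+1$ load buses, independently of $C$. Choose the parameters in this order.

1. Take a moderate rational $\rho$ with $\rho^2\le\eta/(16B_0)$. Put $\rho_0=\rho/C$ and $B=6B_0/\rho_0^2$.
2. Take the least integer $\kappa>d$ with $Be^{-\kappa}\le\eta/4$.
3. Take an integer $L=O(\log(B/\eta))$, and then a moderate $Y$, so that $e^{-L}$ and $\kappa/Y$ are at most a sufficiently small constant times $\eta/B$. Require also $Y\ge2/\rho_0$ and the conditions on $Y$ from Section III-D.

*Exact sources.* Along exact solutions, each of $p_k/(1+p_k)$ and $(1-r_k)e^{r_k}$ equals $\theta e^{-k(t+L)}$, with its own constant $\theta$. Hence

$$s_k^+=\theta x^k(1+p_k),\qquad s_k^-=-\theta x^k\,\frac{(1+r_k)e^{1-r_k}}{2r_k^2}. \tag{7}$$

A timer that starts in $[\rho_0,\rho]$ increases toward $1$ and has $\theta\in[1-\rho^2,1]$. A node $p_k$ has normal coordinate $z=kp_k+k/2$. If it starts from $z=Y$ at a time in $[-L,-L+7/Y]$, it has $\theta=1+O(\kappa/Y)$. Consider such solutions.

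For $t\ge0$, both $p_k$ and $1-r_k$ are $O(e^{-L})$. By (7),
$$|v_\nu-P_\nu(x)-Bx^\kappa|\le B_0\rho^2+O\big(B(e^{-L}+\kappa/Y)\big)\le\eta/4.$$
For $t\le0$ we have $x\ge1$, $s_k^+\ge x^k/2$ and $s_k^-\ge-2x^k/\rho_0^2$. Thus
$$v_\nu\ge(B/2-2B_0/\rho_0^2)x^\kappa\ge1\ge v_\nu^*.$$
Together with (6), these bounds give

$$\mathbf v\ge\mathbf v^*-\eta/2\ \text{ throughout},\qquad \mathbf v\le\mathbf v^*+3\eta/4\ \text{ on }[1,2]. \tag{8}$$

*Errors.* On $p_k\ge-1/4$ and $0<r_k\le2$, each source's right-hand side has derivative at most $-1/4$ in its own state. An $\eta'$-solution therefore stays within $4\eta'$ of the exact solution with the same start. Choose a moderate $\eta'\le\min\{\eta,\rho_0/16\}$ so small that moving the source states by $8\eta'$ changes $\mathbf v$ by at most $\eta/4$, as long as the timers are at least $\rho_0/2$. Apply Lemma 3. The timers then stay in $[1/Y,2]$.

Let $\underline{\mathbf r}$ correspond to $p_k=-8\eta'$, $r_k=1-8\eta'$ and $\mathbf y^\circ$. As before, $\mathbf V_s(\underline{\mathbf r})>1$. Let $\mathbf r_0$ equal $\rho_0$ at the timers and $1+\epsilon Y$ at the nodes.

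If $\Phi$ is true, (8) gives $\mathbf v\ge\mathbf v^*-\eta$ along the trajectory from $\mathbf r_0$ until a node reaches $-Y$. Exactly as in Section III-D, no node does so, $\liminf\mathbf r(t)\ge\underline{\mathbf r}$, and $\mathbf r_0\in\mathcal R$.

Suppose that $\Phi$ is false and that the trajectory from $C\mathbf r_0$ does not collapse. Its timers start at $\rho$. By Lemma 3, from time $-L+7/Y$ onward it is an $\eta'$-solution with $|z_i|\le Y$ at all nodes. Each $p_k$ is then at most $4\eta'$ above the exact solution that starts from $z=Y$ at that time. By (8), $\mathbf v\le\mathbf v^*+\eta$ on $[1,2]$. This contradicts Lemma 2(c). ∎

*Remark.* The generator in Theorem 2 has voltage $2$. Halving it, dividing the loads by $4$ and doubling the time constants halves every tap trajectory. This gives a generator at $1$ p.u. and taps near $1/2$, within the range used in [3, Table IV]. The exponential range of the susceptances is not removed by such a scaling.

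## IV. Limits of Stability Monitoring and Instability Mitigation

### A. Consequences for the True ROA

**Corollary 1.** Fix a positive integer $c$. Suppose that every strictly feasible network with $n$ load buses and arbitrary positive time constants is assigned a set $\mathcal S$ with
$$2^{n^c}\mathcal R\subseteq\mathcal S\subseteq\mathcal R.$$
Then, for data given in binary, membership in $\mathcal S$ is PSPACE-hard. Unless NP = PSPACE, it has no polynomial-size certificates that can be checked in polynomial time.

*Proof:* Use Theorem 3 with $C=2^{n^c}$, which is possible because $n$ does not depend on $C$. Then $C\mathbf r_0\in\mathcal S$ exactly when $\Phi$ is true. ∎

The corollary covers Lyapunov and sum-of-squares certificates of polynomial bit size that can be verified in polynomial time, however long they take to find.

**Corollary 2.** Consider the infimum of $\|\mathbf d\|_2$ over load reductions $\mathbf d$ that place a given $\mathbf r_0$ in the ROA. For data given in binary, approximating it within any finite multiplicative factor is PSPACE-hard, even for identical LTCs.

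*Proof:* In Theorem 2, the infimum is zero if $\Phi$ is true and positive otherwise. ∎

### B. The Minimum-Support Program

Cui et al. replace the ROA by their inner approximation and arrive at [3, Problem (15)]:

$$\begin{aligned}\min_{\mathbf V,\mathbf r,\mathbf d}\ \ &\|\mathbf d\|_2^2\\ \text{s.t.}\ \ &(\tilde{\mathbf B}_{LL}+[\mathbf b_s-\mathbf d][\mathbf r]^{-2})\mathbf V=\mathbf h,\\ &\mathbf V\ge[\mathbf r]\mathbf V_0,\quad 0<\mathbf r\le\mathbf r_0,\quad 0\le\mathbf d\le\mathbf b_s.\end{aligned} \tag{9}$$

They solve a convex surrogate of (9). Unless P = NP, no polynomial-time surrogate has a constant approximation ratio.

**Theorem 4.** For some constant $c>0$, approximating the optimal value of (9) within a factor $c\log n$ is NP-hard. This holds even when all susceptances, generator voltages, set-points and initial taps are reciprocals of integers at most $64n^3$.

*Proof:* Take a set cover instance with $n$ sets and elements in total and optimum $k^*$. We may assume that one element lies in every set, so the incidence graph is connected.

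Create a load bus for every set and every element. Join each set to a generator of voltage $1$ with susceptance $1$, and to each of its elements with susceptance $1/n$. Sets have load $b=1/(64n^3)$ and initial tap $\delta=1/(32n^2)$, so $b/\delta^2=16n$. Elements have load $Q=1/(16n^2)$ and initial tap $1$. We show that the optimal value lies in $[k^*b^2/4,\,k^*b^2]$.

Given an optimal cover, remove the loads of its sets. Keep all set taps at $\delta$, prescribe $V_e=1/(4n)$ at the elements, and solve Kirchhoff's law at the sets. Sets in the cover have $V_j\ge1/2$, and all sets have $V_j\ge1/(2+16n)\ge\delta$. The current into an element is
$$I_e=\frac1n\sum_{j\ni e}(V_j-V_e)\ge\frac1{4n}.$$
The tap $r_e=\sqrt{QV_e/I_e}$ satisfies Kirchhoff's law at $e$, and $r_e\le V_e\le1$. This point is feasible and costs $k^*b^2$.

Conversely, take a feasible point of cost at most $nb^2$. Since $nb^2\le Q^2/4$, every element has $d_e\le Q/2$ and so consumes power $V_eI_e\ge Q/2$. A set with $d_j\le b/2$ presents a shunt of at least $8n$ and receives a current of at most $2$. Hence it has $V_j\le1/(4n)$. If all sets containing $e$ were of this kind, then
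$$V_eI_e\le\frac1n\sum_{j\ni e}\frac{V_j^2}{4}\le\frac Q4,$$
a contradiction. The sets with $d_j>b/2$ therefore form a cover, and the cost is at least $k^*b^2/4$. The hardness of set cover (Appendix A) completes the proof. ∎

## V. Conclusion

For the continuous reactive model with binary data, the conservatism of the test in [3] cannot be removed in polynomial time unless P = PSPACE, even for identical LTCs. With unrestricted time constants and taps, it cannot be bounded by a factor $2^{n^c}$ in the tap ratios. The associated support program is NP-hard to approximate within a logarithmic factor.

The PSPACE bounds are worst-case results that use exponentially precise data. They do not exclude algorithms whose cost is polynomial in the inverse of a tolerance on the loads, and they do not address deadbands or tap limits.

## Appendix A: Known Results

The matrix in (1) is a nonsingular M-matrix. Thus $\mathbf V$ is positive, nondecreasing in $\mathbf r$, and at most the largest generator voltage. Taps are therefore bounded above along a trajectory, and a trajectory that does not collapse exists for all time.

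The standing assumption of [3] that equilibria are isolated holds automatically. Equilibria solve $V_i(\tilde{\mathbf B}_{LL}\mathbf V-\mathbf h)_i=-b_{s,i}V_{0,i}^2$. These equations have no complex solution at infinity, because all principal submatrices of $\tilde{\mathbf B}_{LL}$ are nonsingular. They therefore have finitely many solutions.

We also use three published results.

- Truth of quantified Boolean formulas is PSPACE-complete [16].
- For some $c>0$, approximating the optimum of set cover within $c\log n$ is NP-hard, where $n$ counts sets and elements [17].
- If a $2\pi$-periodic function is analytic and bounded by $H$ on $|\operatorname{Im}\psi|<1$, its mean differs from its average over $M$ equally spaced points by at most $2H/(e^M-1)$ [18, Thm. 3.2].

## Appendix B: Supporting Lemmas

The first lemma lets increasing concave elements perform nonmonotone operations on an angle. Its error gain does not grow with the accuracy, so polynomially many layers can be composed.

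**Lemma 4.** Let $g(\varphi)$ be $2\varphi$ or $\varphi+\frac12\sin2\varphi$. For every $M$ there is a layer of $M$ roots, with four output forms, that has the following property. If its input is within $\delta\le1/4$ of $\mathbf a(\varphi)$ in each component, then all root arguments are at least $1/2$, and the output is within $c_1(\delta+2^{-M})$ of $\mathbf a(g(\varphi))$. The constant $c_1$ is absolute.

*Proof:* Let $G(\varphi)=\sqrt{2-\cos\varphi}$, with Fourier coefficients $G_k$. The binomial series gives
$$G=\sqrt2\Big(1-\sum_{l\ge1}t_l2^{-l}\cos^l\varphi\Big),\qquad t_l\ge4^{-l}.$$
The Fourier coefficients of $\cos^l$ are nonnegative, and the $l$th equals $2^{-l}$. Also $G_0\ge1$. Hence $|G_k|\ge16^{-|k|}$ for all $k$.

Let $f$ be a component of $\mathbf a\circ g$. It is entire and periodic, so its Fourier coefficients $f_k$ decay faster than any exponential. Thus $w(\psi)=\sum_k(f_k/G_k)e^{\mathrm ik\psi}$ is entire and real on the real axis. For an integer $W\ge\max_{\mathbb R}|w|$,
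$$f(\varphi)=\frac1{2\pi}\int_0^{2\pi}(w(\psi)+W)\,G(\varphi-\psi)\,d\psi-WG_0.$$
Since $\cosh1<2$, the integrand is analytic and bounded on $|\operatorname{Im}\psi|<1$, uniformly in real $\varphi$. Replacing its mean by the average over $\psi_j=2\pi j/M$ costs $O(2^{-M})$. The resulting weights are nonnegative and sum to at most $2W$. They are polynomial-time computable from the rapidly convergent series.

Give root $j$ the argument $2+\frac12\sum_{\nu=1}^4(1-a_\nu(\psi_j))v_\nu$. This form has coefficient sum $2$ and equals $2-\cos(\varphi-\psi_j)$ at $\mathbf v=\mathbf a(\varphi)$. An input error $\delta$ leaves it at least $1/2$ and changes the root by at most $2\delta$. ∎

Write $\mathsf L_\lambda u(t)=\int_{-\infty}^t\lambda e^{-\lambda(t-s)}u(s)\,ds$ for the response of a lag.

**Lemma 5.** Let $1/\Delta$ be an integer. Suppose that $|f|\le1$ on $[0,1]$ and that $f$ has mean zero on each interval $[j\Delta,(j+1)\Delta]$. Then $u(t)=1_{\mathcal J}(t)f(e^{-t})$ satisfies $|\mathsf L_\lambda u|\le e^3\lambda\Delta$.

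*Proof:* The integral of $f$ over any interval is at most $\Delta$ in absolute value. For $t\ge0$, substitute $x=e^{-s}$. The response is then the integral of $f$ against $\lambda(e^{-t}/x)^\lambda/x$ over $[\max\{e^{-t},e^{-3}\},1]$. This weight is positive, decreasing and at most $e^3\lambda$. Apply the second mean value theorem. ∎

## Appendix C: Proof of Lemma 1

Let $\Phi$ have $q$ variables, numbered from the outermost quantifier, and a matrix built from conjunction and negation. Let $m$ be a sufficiently large constant integer multiple of $8\ell$. In this proof, all signals are reference responses, $O(\cdot)$ hides absolute constants, and $\|\cdot\|$ is the norm of $L^1(\mathcal J)$.

On $\mathcal J$, variable $k$ takes the value
$$\chi_k(t)=\lfloor2^{km}e^{-t}\rfloor\bmod2.$$
A pair of signals $(p,\bar p)$ *represents* a Boolean function $F$ of these variables with error $\delta$ if:

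- (R1) at each $t\in\mathbb R$ there is a *witness* $s\in[0,1]$ with $p\ge s-\delta$ and $\bar p\ge1-s-\delta$;
- (R2) $\|p-F\|\le\delta$ and $\|\bar p-(1-F)\|\le\delta$;
- (R3) $|p|,|\bar p|\le2^{m/2}\delta$ at all times.

Condition (R1) is equivalent to $p,\bar p\ge-\delta$ and $p+\bar p\ge1-2\delta$. We represent the variables first. We then show that each logical operation multiplies the error by $O(1)$, provided $2^{1-m/2}\le\delta\le1/96$.

*Variables.* Let $g(\varphi)=\varphi+\frac12\sin2\varphi$, let $g^{3m}$ be its $3m$-fold iterate, and put
$$\tilde\chi_k=\tfrac12\Big(1-\sin g^{3m}\big(2^{km}\pi\min\{1,e^{-t}\}\big)\Big).$$
Use $km$ doubling layers from Lemma 4, followed by $3m$ layers for $g$. A choice $M=O(\ell m)$ keeps all accumulated errors below $2^{-m}$. We obtain two forms within $2^{-m}$ of $(\tilde\chi_k,1-\tilde\chi_k)$.

The map $g$ is odd, commutes with translation by $\pi$, and maps $[0,\pi/2]$ into itself. On $[0,\pi/4]$ it satisfies $g(\varphi)\ge3\varphi/2$. On $[\pi/4,\pi/2]$ it at least halves the distance to $\pi/2$. So $3m$ iterations bring any angle at distance at least $2^{-m}$ from $\pi\mathbb Z$ within $2^{-m}$ of the nearest odd multiple of $\pi/2$.

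The exceptional times in $\mathcal J$ have measure $O(2^{-m})$. Hence $\|\tilde\chi_k-\chi_k\|=O(2^{-m})$. The pair represents $\chi_k$ with error $2^{1-m/2}$ and witness $\tilde\chi_k$.

*Negation and conjunction.* Negation exchanges the two signals. For conjunction, map $(p,\bar p)$ and $(p',\bar p')$ to

$$\begin{aligned}o&=\tfrac12\Big(\sqrt{1+24(p+\bar p')}+p+3\bar p+4p'-8\Big),\\ \bar o&=\tfrac12\Big(\sqrt{1+24(p+p')}+4\bar p+4\bar p'-7\Big).\end{aligned} \tag{10}$$

On Boolean inputs with $\bar p=1-p$ and $\bar p'=1-p'$, the roots take values in $\{1,5,7\}$, and the output is exactly $(pp',1-pp')$.

Where all inputs are at least $-1/96$, the root arguments are at least $1/2$. There (10) is nondecreasing, concave and $O(1)$-Lipschitz. The Lipschitz bound gives (R2) and (R3).

For (R1), let $s,s'$ be the input witnesses. Apply Jensen's inequality to independent bits with means $s$ and $s'$. It gives

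$$o\ge ss'-O(\delta),\qquad \bar o\ge1-ss'-O(\delta). \tag{11}$$

*Substitution.* Suppose that $F(\chi_1,\dots,\chi_k)$ is represented, and fix $b\in\{0,1\}$. We represent $H=F(\chi_1,\dots,\chi_{k-1},b)$.

Let $S$ be the indicator of $\chi_k=b$, with witness $\tilde S\in\{\tilde\chi_k,1-\tilde\chi_k\}$. Let $o_1$ and $o_0$ be the first outputs of (10) for $F\wedge S$ and $\neg F\wedge S$. With $\lambda=2^{km-m/2}$, define
$$p=\mathsf L_\lambda(2o_1+v_5^*),\qquad\bar p=\mathsf L_\lambda(2o_0+v_5^*).$$
Condition (R3) is immediate.

By (11), $o_0,o_1\ge-O(\delta)$ and $o_0+o_1\ge\tilde S-O(\delta)$. Also
$$2\tilde S+2v_5^*\ge1+1_{\mathcal J}(2\tilde S-1).$$
As a function of $x=e^{-t}\in[0,1]$, the signal $2\tilde S-1$ changes sign under translation by $2^{-km}$. Lemma 5 with $\Delta=2^{1-km}$ gives $p+\bar p\ge1-O(\delta)$. Since $p,\bar p\ge-O(\delta)$, condition (R1) follows.

For (R2), note that $2FS=H+H(2S-1)$. We split $p-H$ on $\mathcal J$ into four terms.

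1. Inputs before time zero contribute $p(0)e^{-\lambda t}$, of norm $O(2^{m/2}\delta/\lambda)=O(\delta)$.
2. The input error $2o_1-2FS$ on $\mathcal J$ contributes $O(\delta)$, since a lag does not increase the $L^1$ norm.
3. The function $1_{\mathcal J}H$ has $O(2^{(k-1)m})$ jumps. Each contributes at most $1/\lambda$ to $\|\mathsf L_\lambda(1_{\mathcal J}H)-H\|$, for a total of $O(2^{-m/2})$.
4. As a function of $x$, $H$ is constant on each interval $[j\Delta,(j+1)\Delta)$, and $2S-1$ has mean zero there. By Lemma 5, $H(2S-1)$ contributes $O(2^{-m/2})$.

Thus $\|p-H\|=O(\delta)$. The same argument applies to $\bar p$.

*Quantifiers and output.* Build the matrix of $\Phi$ and eliminate the variables in the order $q,\dots,1$. Each quantifier uses two substitutions, one conjunction and possibly negations. After $O(\ell)$ operations, a pair $(p,\bar p)$ represents the truth value of $\Phi$ with error $2^{O(\ell)-m/2}$. By the choice of $m$, all errors are at most $\delta=2^{-m/4}\le1/96$.

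Finally put $\lambda=2^{m/8}$ and
$$y_{N-1}=\mathsf L_\lambda(p+v_5^*),\qquad u_N=2y_{N-1}-1.$$
Outside $\mathcal J$ we have $p+v_5^*\ge1-\delta$, so $y_{N-1}(\infty)\ge3/4$. If $\Phi$ is true, then $y_{N-1}\ge1-\delta-\lambda\delta\ge3/4$ at all times. If $\Phi$ is false, then on $[1,2]$,
$$y_{N-1}\le(2^{m/4}+1)e^{-\lambda}+\lambda\delta\le1/4.$$
This proves (b) and (c).

There are polynomially many nodes, the coefficients have moderate bounds, and all rates are at least $2^{m/8}\ge2^\ell$. The discontinuous input $v_5^*$ enters only lags. The remaining assertions of (a) follow by induction over the nodes. ∎

## Appendix D: Proof of Lemma 2

Write (3) as $\dot y_i=\lambda_i(u_i-\phi_i(y_i))$, with $\lambda_i=\Lambda$ for roots. Let $A\ge1$ bound the coefficient sum of each $u_i$, excluding its constant term. Let $K-1$ bound the values and Lipschitz constants of the reference nodes. By Lemma 1, $K$ can be chosen to cover $\hat y_N(\infty)$, and also $\hat y_N$ if $\Phi$ is true, without knowing the truth value. Set
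$$\xi_i=(4A)^i,\qquad\sigma=\frac1{4\xi_N},\qquad\eta=\frac{\sigma}{4(A+1)}.$$
Choose a moderate $\Lambda\ge4K^2/\sigma$ that exceeds all lag rates. We use three facts.

1. The reference has residual $|\hat u_i-\phi_i(\hat y_i)-\dot{\hat y}_i/\lambda_i|\le K^2/\Lambda\le\sigma/4$. Input and equation errors of size $\eta$ add at most $(A+1)\eta=\sigma/4$.
2. Shifting the nodes by $h\boldsymbol\xi$ changes $u_i$ by at most $|h|\xi_i/4$.
3. On $[\hat y_i-1/4,\infty)$ we have $\phi_i'\ge1/2$ and $\phi_i''\ge2/\Lambda$.

*(a) and (b).* Lowering the reference by $\sigma\boldsymbol\xi\le1/4$ raises $u_i-\phi_i$ by at least $\sigma\xi_i/4\ge\sigma$. This exceeds the total error $\sigma/2$ in fact 1. At $t=\infty$ it proves (a) for $\mathbf y^\circ=\hat{\mathbf y}(\infty)-\sigma\boldsymbol\xi$.

If $\Phi$ is true, it also shows that $\hat{\mathbf y}-\sigma\boldsymbol\xi$ is a subsolution for every permitted error. Scalar comparison, applied to the nodes in order, gives $\mathbf y\ge\hat{\mathbf y}-\sigma\boldsymbol\xi$. This proves (b).

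*(c).* Suppose that an $\eta$-solution exists on $[1,2]$. The function
$$\tau(t)=\frac{\Lambda/4}{e^{2^\ell(t-1)/4}-1}$$
solves $\dot\tau=-2^\ell(\tau/4+\tau^2/\Lambda)$ and tends to $+\infty$ as $t\downarrow1$. At the point $\hat{\mathbf y}+(\sigma+\tau)\boldsymbol\xi$, facts 1–3 give, for $i<N$,
$$u_i-\phi_i+\frac{\eta-\dot{\hat y}_i}{\lambda_i}\le\frac\sigma2-\frac{(\sigma+\tau)\xi_i}{4}-\frac{\tau^2\xi_i}{\Lambda}\le\frac{\xi_i\dot\tau}{\lambda_i}.$$
Comparison yields $y_i\le\hat y_i+(\sigma+\tau)\xi_i$ on $(1,2]$ for $i<N$.

Since $\log(\Lambda/\sigma)$ is polynomial in $\ell$, we have $\tau\le\sigma$ on $[3/2,2]$. On this interval,
$$u_N+\eta\le-\tfrac12+\tfrac18+\tfrac\sigma4\le-\tfrac14.$$
Hence $\dot y_N\le-\Lambda(1/4+y_N^2)$. So $\arctan(2y_N)$ falls by at least $\Lambda/4>\pi$ on $[3/2,2]$, which is impossible. ∎

## Appendix E: Proof of Lemma 3

*Construction.* Round the coefficients of (4) to rationals, with $a_{ij}>0$ for every node $i$ and all $j<i$. Do so accurately enough that they change by at most $1/2$ in total, and that the field changes by at most $\eta'/2$ on the region in (a).

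Join bus $i$ by a line of susceptance $\epsilon^i$ to a generator of voltage $E_i$. Give it the load $b_{s,i}=\epsilon^i\beta_i$, where
$$(E_i,\beta_i,T_i)=\begin{cases}(2,\ 1-\epsilon^2c_i,\ \epsilon/2)&\text{at a node},\\(1,\ \epsilon,\ 1/k_i)&\text{at a timer}.\end{cases}$$
Join each node $i$ to every bus $j<i$ with susceptance $b_{ij}=b_{ji}=\epsilon^{i+1}a_{ij}$. The load subgraph is connected. All estimates below tolerate a further change of at most $\epsilon^3$ in each $\beta_i$.

Put $\omega_{ij}=b_{ij}/\epsilon^i$ and $\omega_i=\sum_j\omega_{ij}$, summing over load buses. Then $\omega_i\le\epsilon D$, and $\omega_{ij}\le\epsilon^2a_{ji}$ for every node $j>i$. Nodes have $|\beta_i-1|\le\epsilon^2D$. Equation (1) becomes

$$V_i=\frac{(E_i+I_i)r_i^2}{r_i^2+\beta_i},\qquad I_i=\sum_j\omega_{ij}(V_j-V_i). \tag{12}$$

*(a).* Here $O(\cdot)$ hides fixed polynomials in $Y$. Since $0<V_j\le2$, we always have $I_i=O(\epsilon)$. A timer in the stated range therefore has $V_j=1+O(\epsilon)$, which gives its equation up to $O(\epsilon)$.

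If all taps are in range, (12) gives $V_i=1+O(\epsilon)$ at every load bus. It follows that $I_i=O(\epsilon^2)$, and then that $V_i=1+\epsilon z_i+O(\epsilon^2)$ at both nodes and timers. At a node, therefore,
$$I_i=\epsilon^2\sum_{j<i}a_{ij}(z_j-z_i)+O(\epsilon^3).$$
Substituting into (2) gives
$$\dot z_i=\frac2{\epsilon^2}\cdot\frac{1-\beta_i+I_ir_i-(r_i-1)^2}{r_i^2+\beta_i}=c_i+\sum_{j<i}a_{ij}(z_j-z_i)-z_i^2+O(\epsilon).$$
A sufficiently small moderate $\epsilon$ proves (a). All network data then have polynomial bit length.

*A global estimate.* Suppose that all node taps are at most $1+\rho$, where $\rho\ge\epsilon Y$. At a load bus of largest voltage, $I_i\le0$. If this bus is a timer, its voltage is at most $1$. If it is a node, (12) gives
$$V_i\le r_i/\sqrt{\beta_i}\le(1+\rho)(1+\epsilon^2D)\le1+2\rho.$$
So all load voltages are at most $1+2\rho$. Inserting this bound into (12) gives, at any node,
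$$1-V_{s,i}\ge\frac{(r_i-1)^2-(1-\beta_i)-\omega_ir_i(1+2\rho-r_i)}{(1+\omega_i)r_i^2+\beta_i}.$$

Suppose that $r_i=1+\rho$ or $r_i\le1-\rho$. The two subtracted terms are then at most $(r_i-1)^2D/Y$ and $3(r_i-1)^2D/Y$, respectively. The denominator is at most $3\max\{1,r_i\}^2$. Since $Y\ge8D$,

$$\dot r_i\le-\frac{(r_i-1)^2}{3\epsilon\max\{1,r_i\}^2}. \tag{13}$$

*(b).* Apply (13) to the largest node tap. It decreases whenever it is at least $1+\epsilon Y$, which proves invariance. The entry time is at most
$$\int_{\epsilon Y}^{2C}3\epsilon(1+1/\rho)^2\,d\rho\le12\epsilon C+6/Y\le7/Y.$$

*(c).* Apply (13) with $\rho=\epsilon Y$. A node with $z_i\le-Y$ has $\dot r_i\le-\epsilon Y^2/3$ from then on, so the trajectory collapses. ∎

## References

[1] C.-C. Liu and K. T. Vu, "Analysis of tap-changer dynamics and construction of voltage stability regions," *IEEE Trans. Circuits Syst.*, vol. 36, 1989.

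[2] C. D. Vournas and N. G. Sakellaridis, "Region of attraction in a power system with discrete LTCs," *IEEE Trans. Circuits Syst. I*, vol. 53, 2006.

[3] B. Cui, A. Zamzam, G. Cavraro, and A. Bernstein, "Novel region of attraction characterization for control and stabilization of voltage dynamics," arXiv:2009.12345, 2020.

[4] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer, and A. Pyrkin, "A tool for analysis of existence of equilibria and voltage stability in power systems with constant power loads," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[5] A. A. Ahmadi and P. A. Parrilo, "Stability of polynomial differential equations: Complexity and converse Lyapunov questions," arXiv:1308.6833, 2013.

[6] S. S. Bhattacharjee, "Dissipation bounds and hardness in globally asymptotically stable quadratic systems," arXiv:2610.29512, 2026.

[7] D. S. Graça and N. Zhong, "An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable," arXiv:1409.1163, 2014.

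[8] A. Kawamura, "Lipschitz continuous ordinary differential equations are polynomial-space complete," *Comput. Complexity*, vol. 19, 2010.

[9] M. Blanc, "PSPACE-completeness of the reachability relation of robust dynamical systems," arXiv:2610.26206, 2026.

[10] J. Šíma and P. Orponen, "Continuous-time symmetric Hopfield nets are computationally universal," *Neural Comput.*, vol. 15, 2003.

[11] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *Proc. ICALP*, 2019.

[12] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Oper. Res. Lett.*, vol. 47, 2019.

[13] L. M. Goldschlager, "The monotone and planar circuit value problems are log space complete for P," *SIGACT News*, vol. 9, 1977.

[14] H. N. Mhaskar and C. A. Micchelli, "Degree of approximation by neural and translation networks with a single hidden layer," *Adv. Appl. Math.*, vol. 16, 1995.

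[15] F. C. Hoppensteadt and E. M. Izhikevich, *Weakly Connected Neural Networks*. Springer, 1997.

[16] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.

[17] R. Raz and S. Safra, "A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP," in *Proc. STOC*, 1997.

[18] L. N. Trefethen and J. A. C. Weideman, "The exponentially convergent trapezoidal rule," *SIAM Rev.*, vol. 56, 2014.
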